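# A Complexity Dichotomy for Multistage Stochastic Integer Programs Linked Through Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic integer programs whose stages are linked only by bounds on linear functions of the change in the state, as in inventory and capacity planning without lead times. The stage matrices are fixed, integral, and allow each increment and each local variable to be bounded. The input is an explicit scenario tree of arbitrary depth, with costs and two-sided bounds written in binary. For every such choice of matrices we prove that the problem is either polynomially solvable or NP-hard, and we give an explicit criterion. If the deterministic model is totally unimodular for every horizon, then either the extensive form is totally unimodular on every scenario tree or the problem is NP-hard.

*Keywords:* Stochastic integer programming; Total unimodularity; Multistage optimization; Complexity dichotomy

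## 1. Introduction

A multistage stochastic integer program with a totally unimodular (TU) extensive form can be solved as a linear program [9]. We ask whether anything else makes such a program tractable. We answer this for programs whose stages are linked through increments of the state, by determining the complexity of every fixed stage structure.

Kong et al. [13] studied total unimodularity for two stages. Sun et al. [19] gave sufficient conditions for many stages and applied them to inventory, workforce and ordering models, each of which passes one quantity from a stage to the next. When the number of stages and the stage matrices are fixed, the integer problem is polynomially solvable without any unimodularity assumption; see [1, 5, 12, 14]. Without a depth bound, specially constructed programs with small coefficients are NP-hard even on path-like or tree-like structures [2, 7]. These results do not say which matrices remain tractable when the horizon grows.

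We associate with the stage matrices an *interaction matrix* $G$. Its rows are the feasibility cuts of a stage, and its columns are the elementary changes of the state. The problem is polynomially solvable if $G$ is a scaled incidence matrix of a signed graph (Theorem 1), and NP-hard otherwise (Theorem 2). Theorem 3 characterizes total unimodularity on all scenario trees. For models whose deterministic version is TU, it follows that total unimodularity is the only source of tractability unless P = NP (Corollary 1).

For example, lot-sizing without setup costs is a linear program on a serial network, but is NP-hard for one warehouse with two retailers. The outside sourcing model of [19] stays TU with two entry nodes and becomes NP-hard with three. The reduction also shows that integer programming on a tree, with two variables per inequality and coefficients in $\{\pm1,\pm2\}$, is NP-hard. We make no claim about lead times or general technology matrices.

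The use of cumulative variables follows Huang [10] and the echelon viewpoint of Clark and Scarf [3]. The algorithm uses the proximity argument of Cook et al. [4]. Classifying problems by the gadgets they can express goes back to T.J. Schaefer [18]. Doubling chains and encodings in one large integer appear in earlier hardness proofs [2, 7, 15].

## 2. Preliminaries

Let $\mathcal T$ be a scenario tree with node set $\mathcal N$, root $1$ and $H$ levels. Node $k$ has parent $\alpha(k)$ and probability $p_k>0$. It carries a state $x_k$ and local variables $z_k$, and we put $x_{\alpha(1)}=0$. For fixed integer matrices $A$, $C$ and $D$, the problem $\mathrm{MSP}(A,C,D)$ is

$$\min\ \sum_{k\in\mathcal N}p_k\,(c_k^\top x_k+\bar c_k^\top z_k)\tag{1a}$$

$$\text{s.t. }\ a_k\le D(x_k-x_{\alpha(k)})\le b_k,\qquad k\in\mathcal N,\tag{1b}$$

$$l_k\le Ax_k+Cz_k\le u_k,\qquad k\in\mathcal N,\tag{1c}$$

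$$x_k\in\mathbb Z^n,\quad z_k\in\mathbb Z^{n'},\qquad k\in\mathcal N.$$

The input consists of the tree, the rational probabilities and costs, and the bounds, which are integral or infinite. Numbers are written in binary. We assume throughout that the rows of $D$ include those of $I_n$, and that the rows of $[A\ \ C]$ include those of $[0\ \ I_{n'}]$. We allow $n'=0$. A *constant* is a number that depends only on $A$, $C$ and $D$.

Write $y_k=x_k-x_{\alpha(k)}$, so that $x_k$ is the sum of the increments on the path from the root to $k$. Let $\Lambda(\mathcal T)$ be the constraint matrix of (1) in the variables $(y,z)$. Its rows include all unit vectors. A *subsystem* selects row sets $I_k$ and $J_k$ at each node and imposes

$$D_{I_k}y_k=d_k,\qquad A_{J_k}x_k+C_{J_k}z_k=h_k,\qquad k\in\mathcal N.\tag{2}$$

We use the following standard test.

**Lemma 1.** *An integer matrix whose rows include all unit vectors is TU if and only if each of its subsystems of equations with integral right-hand side has an integral solution whenever it has a real one.*

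*Proof.* If the matrix is TU, basic solutions are integral by Cramer's rule. Conversely, take a nonsingular square submatrix and add the unit rows of the missing columns. The resulting square system has the same determinant up to sign. Its inverse is integral, so this determinant is $\pm1$. ∎

An integer vector is *primitive* if its entries have greatest common divisor $1$.

**Definition 1.** A *move* is a primitive vector $v$ such that $\ker D_I=\mathbb Rv$ for some row set $I$. A *cut* is a primitive vector $\lambda$ whose support is minimal among the nonzero solutions of $\lambda^\top C=0$.

There are finitely many moves and cuts, and we keep one of each pair of opposites. They are elementary vectors in the sense of Rockafellar [17], and they have two standard properties. In the second, $h$ is extended by zeros outside $J$.

- **(E1)** Every space $\ker D_I$ is spanned by the moves it contains.
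- **(E2)** The system $C_Jz=h$ has a real solution if and only if $\lambda^\top h=0$ for every cut $\lambda$ supported in $J$.

For each $J$, fix a rational matrix $R_J$ such that $z=R_Jx$ solves $A_Jx+C_Jz=0$ whenever this system is solvable in $z$. The pseudoinverse of $C_J$ provides one.

**Definition 2.** Let $\Gamma$ have one row $\lambda^\top A$ for each cut $\lambda$, and let the columns of $Y$ be the moves. The *interaction matrix* $G$ is obtained from $\Gamma Y$ by deleting the zero columns and keeping one column from each class of parallel columns. We denote its columns by $g_1,\dots,g_r$.

If $D=I_n$ and there are no local variables, then $G$ is simply $A$ with zero columns deleted and parallel columns merged.

**Definition 3.** The matrix $G$ is *signed-graphic* if

1. every row has at most two nonzero entries, and
2. the columns can be multiplied by positive rationals so that, within each row, the nonzero entries have the same absolute value.

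When the first condition holds, the *graph of $G$* has the columns as vertices and the rows with two nonzero entries as edges.

## 3. Characterizations of Tractable and Totally Unimodular Programs

We first express a subsystem in terms of $G$. Given (2), let $S_k$ be the set of indices $j$ for which $\ker D_{I_k}$ contains a rational multiple $v_{kj}$ of a move with $\Gamma v_{kj}=g_j$. Choose $v_{kj}$ depending only on $I_k$ and $j$. Consider the following system in variables $w_k\in\mathbb R^r$, with $w_{\alpha(1)}=0$:

$$w_k(j)=w_{\alpha(k)}(j)\qquad\text{for } j\notin S_k,\tag{3a}$$

$$(Gw_k)_\lambda=\lambda^\top h_k\qquad\text{for every cut }\lambda\text{ supported in }J_k.\tag{3b}$$

Put

$$y_k(w)=\sum_{j\in S_k}\bigl(w_k(j)-w_{\alpha(k)}(j)\bigr)v_{kj}.\tag{4}$$

**Lemma 2.** *Suppose that $d_k=0$ for all $k$. If $w$ solves (3), then $y(w)$ extends to a real solution of (2). If $(y,z)$ solves (2), then (3) has a solution $w$ with $y_k-y_k(w)\in\ker D_{I_k}\cap\ker\Gamma$ for all $k$.*

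*Proof.* Let $w$ solve (3). Then $y_k(w)\in\ker D_{I_k}$, and summing (4) along the path to $k$ gives $\Gamma x_k=Gw_k$. By (3b) and (E2), a suitable $z_k$ exists.

Conversely, by (E1) we can write $\Gamma y_k=\sum_{j\in S_k}\delta_k(j)g_j$. Set $\delta_k(j)=0$ for $j\notin S_k$, and let $w_k=w_{\alpha(k)}+\delta_k$. Then (3a) holds and $\Gamma y_k=\Gamma y_k(w)$. Hence $Gw_k=\Gamma x_k$, which gives (3b). ∎

**Proposition 1.** *If $G$ is signed-graphic, there is a constant $\kappa$ such that the solution space of every homogeneous subsystem (2) is spanned by integer vectors with $\|x_k\|_\infty,\|z_k\|_\infty\le\kappa H$ for all $k$.*

*Proof.* Scale the columns of $G$ as in Definition 3, and scale the $v_{kj}$ with them. Each equation in (3) is now trivial, or sets one variable to zero, or equates two variables up to sign. The solution space of (3) is therefore spanned by $\{0,\pm1\}$ vectors.

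Consider three families of solutions of (2):

1. $y=y(w)$ for one of these $\{0,\pm1\}$ vectors $w$, with $z_k=R_{J_k}x_k$ at every node.
2. At one node $k$, $y_k$ is a vector from a fixed rational basis of $\ker D_{I_k}\cap\ker\Gamma$. All other increments vanish, and $z_{k'}=R_{J_{k'}}x_{k'}$ at every node $k'$.
3. At one node $k$, $z_k$ is a vector from a fixed rational basis of $\ker C_{J_k}$. All other variables vanish.

By Lemma 2, subtracting a combination of the first two families from any solution leaves $y=0$. The remainder is a combination of the third family.

All of these vectors are built from a fixed finite list of rational vectors and matrices, so they have a constant common denominator. Their increments are bounded by a constant, so their states and local variables are $O(H)$. Clearing the denominator proves the claim. ∎

**Theorem 1.** *If $G$ is signed-graphic, then $\mathrm{MSP}(A,C,D)$ is solvable in polynomial time.*

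*Proof.* Solve the linear relaxation. If it is infeasible, stop. If it is unbounded, the integer problem is infeasible or unbounded, and we decide which by using the zero objective. So let $\xi^*=(y^*,z^*)$ be an optimal solution of the relaxation. Put $N=(n+n')|\mathcal N|$ and $\Lambda=\Lambda(\mathcal T)$.

Let $\xi$ be any feasible integer point. Consider the cone of vectors $\eta$ such that each entry of $\Lambda\eta$ is zero or has the sign of the corresponding entry of $\Lambda(\xi^*-\xi)$. This cone is pointed, and each extreme ray spans the solution space of a homogeneous subsystem. By Proposition 1 and Carathéodory's theorem,

$$\xi^*-\xi=\sum_{i=1}^N\mu_i\eta^i,\qquad\mu_i\ge0,$$

where each $\eta^i$ is an integer vector in the cone whose states and local variables are bounded by $\kappa H$.

Let $\eta=\sum_i\lfloor\mu_i\rfloor\eta^i$. The vectors $\Lambda(\xi+\eta)$ and $\Lambda(\xi^*-\eta)$ lie entrywise between $\Lambda\xi$ and $\Lambda\xi^*$, so both points are feasible for the relaxation. Optimality of $\xi^*$ shows that $\eta$ has nonpositive cost. Thus $\xi+\eta$ is a feasible integer point that is no worse than $\xi$. Its states and local variables are within $N\kappa H$ of those of $\xi^*$.

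It therefore suffices to consider at most $(2N\kappa H+1)^{n+n'}$ values of $(x_k,z_k)$ at each node. Every constraint involves only a node and its parent, so backward dynamic programming finds the best choice in polynomial time. ∎

For the converse we build instances from three kinds of instructions. Rows that are not mentioned have infinite bounds.

- A node *stays* if $y_k=0$ is imposed.
- A node *moves along* a move $v$ if the rows of $D$ that vanish at $v$ are fixed at zero. Then $y_k\in\mathbb Rv$, and $y_k\in\mathbb Zv$ in an integer solution. Moving along a column $g$ of $G$ means moving along a move $v$ with $\Gamma v=g$.
- A node *checks* a cut $\lambda$ if the rows of (1c) in the support of $\lambda$ are fixed at zero. By (E2), these equations have a real solution $z_k$ exactly when $\lambda^\top Ax_k=0$.

A *test* is a finite collection of subtrees made of such nodes, to be attached below a node $k$. It imposes only homogeneous equations. Call $\Gamma x_k$ the *image* of node $k$. A subspace $U$ is *testable* if some test has a real solution exactly when $\Gamma x_k\in U$.

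Every coordinate hyperplane is testable, by a child that stays and checks a cut. Intersections of testable subspaces are testable, by attaching both tests. If $U$ is testable and $g$ is a column of $G$, then so is $U+\mathbb Rg$: use a child that moves along $g$ and carries the test for $U$. In particular, $\{0\}$ and all spans of columns of $G$ are testable.

Suppose that $s$ spans a testable line, that $U$ is testable, and that $g\notin U$ is a column of $G$. Suppose also that $s'=s+\tau g$ is a nonzero element of $U$. Then the line

$$\mathbb Rs'=(\mathbb Rs+\mathbb Rg)\cap U$$

is testable. Consider a node that moves along $g$ and carries the test for $U$. If its parent has image $\beta s$, the node can have image $\beta s'$ and no other. We call this a *slide* and write $s\to s'$.

Here $g\notin\mathbb Rs$, since otherwise $s'\in\mathbb Rg\cap U=\{0\}$. So there is also a slide $s'\to s$, with $\mathbb Rs$ in the role of $U$. Write $s\sim s'$ if a sequence of slides leads from $s$ to $s'$. This relation is symmetric and transitive, and it is preserved when both vectors are multiplied by the same nonzero scalar.

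**Proposition 2.** *If $G$ is not signed-graphic, then $g\sim\gamma g$ for some column $g$ of $G$ and some rational $\gamma$ with $0<|\gamma|<1$.*

*Proof.* By symmetry of $\sim$, it suffices to find a rational $\gamma$ with $|\gamma|\notin\{0,1\}$.

Regard each row of $G$ as a coordinate function $\varphi$ on images. If $\varphi$ is nonzero on distinct columns $g$ and $g'$, then

$$\frac g{\varphi(g)}\ \to\ \frac g{\varphi(g)}-\frac{g'}{\varphi(g')}\ \to\ -\frac{g'}{\varphi(g')}.\tag{5}$$

The first slide is along $g'$ into $\ker\varphi$, and the second is along $g$ into $\mathbb Rg'$. Both are valid because $g$ and $g'$ are not parallel.

*Case 1: every row has at most two nonzero entries.* Scale the columns so that each edge of a spanning forest of the graph of $G$ has entries of equal absolute value. Some other edge violates this equality, because $G$ is not signed-graphic. Its fundamental cycle consists of columns $g_1,\dots,g_m,g_{m+1}=g_1$ and rows $\varphi_1,\dots,\varphi_m$ with

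$$\prod_{i=1}^m\left|\frac{\varphi_i(g_i)}{\varphi_i(g_{i+1})}\right|\ne1.$$

Applying (5) around the cycle gives $g_1\sim\gamma g_1$, where $|\gamma|$ equals this product.

*Case 2: some row $\varphi$ is nonzero on three columns.* Scale these columns so that $\varphi(g_1)=\varphi(g_2)=\varphi(g_3)=1$. By (5), $g_i\sim-g_j$ for distinct $i,j\in\{1,2,3\}$.

Suppose first that the three columns are dependent. Then $g_3=\mu g_1+(1-\mu)g_2$ with $\mu\notin\{0,1\}$. The numbers $\mu$ and $1-\mu$ cannot both have absolute value $1$. After possibly exchanging $g_1$ and $g_2$, we have $|\mu|\ne1$. Sliding $g_1$ along $g_2$ into $\mathbb Rg_3$ gives

$$g_1\to g_3/\mu\sim-g_1/\mu.$$

Suppose now that the three columns are independent. The subspace

$$U=\bigl(\ker\varphi\cap\operatorname{span}\{g_2,g_3\}\bigr)+\mathbb Rg_1=\operatorname{span}\{g_1,\ g_2-g_3\}$$

is testable, and

$$g_1\to g_1-g_2\to g_1-g_2+g_3\to g_1-2g_2+g_3\to-2g_2+g_3\to-2g_2.$$

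The five directions are $g_2,g_3,g_2,g_1,g_3$. The five target subspaces are $\ker\varphi$, $U$, $\ker\varphi$, $\operatorname{span}\{g_2,g_3\}$ and $\mathbb Rg_2$. Since $-2g_2\sim2g_1$, we get $g_1\sim2g_1$. ∎

Iterating these slides forces divisibility by large numbers.

**Proposition 3.** *Suppose that $G$ is not signed-graphic. There is a move $v$ with the following property. Given $\nu$, one can compute, in time polynomial in $\nu$, integers $1=M_0<M_1<\dots<M_\nu$, each dividing the next, together with tests $E_1,\dots,E_\nu$. When $E_i$ is attached below a node with state $tv$, $t\in\mathbb Z$, it always has a real solution, and it has an integral solution exactly when $M_i$ divides $t$.*

*Proof.* Take $g=\Gamma v$ and $\gamma$ from Proposition 2. Let $\rho\ge2$ be the denominator of $\gamma$ in lowest terms. Let $F_j$ be the test formed by $j$ consecutive copies of the sequence of slides from $g$ to $\gamma g$.

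Attach $F_j$ below a node with state $tv$. It has a real solution, and in every solution the image after $i$ copies is $t\gamma^ig$. The equations are homogeneous, so the integers $t$ that admit an integral solution form a subgroup $m_j\mathbb Z$, with $m_j\ge0$ and $m_0=1$. Since $F_{j+1}$ contains $F_j$, we have $m_{j+1}\mathbb Z\subseteq m_j\mathbb Z$.

We bound $m_j$ from both sides. Fix a rational solution of one copy for the input state $v$. Let $\kappa$ be a common denominator of its step lengths and of all the matrices $R_J$. For $t=\kappa^2\rho^j$, use in copy $i+1$ these step lengths multiplied by $t\gamma^i\in\kappa^2\mathbb Z$. Every check is then solvable, because solvability depends only on the image. All states lie in $\kappa\mathbb Z^n$, so the local variables $z_k=R_{J_k}x_k$ are integral. Hence $1\le m_j\le\kappa^2\rho^j$.

In any integral solution, the final image $t\gamma^jg$ is integral. So $\rho^j$ divides every entry of $tg$, and

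$$\rho^j/\|g\|_\infty\le m_j\le\kappa^2\rho^j.$$

Choose a constant integer $\sigma$ with $\rho^\sigma>\kappa^2\|g\|_\infty$. Then $m_{j+\sigma}>m_j$ for all $j$. Put $E_i=F_{i\sigma}$ and $M_i=m_{i\sigma}$.

A lattice basis for the integer solutions of a homogeneous system can be computed in polynomial time from the Hermite normal form [11]. Treating $t$ as a variable, $m_j$ is the greatest common divisor of the $t$-coordinates of such a basis. ∎

**Theorem 2.** *If $G$ is not signed-graphic, then $\mathrm{MSP}(A,C,D)$ is NP-hard.*

*Proof.* We reduce from unweighted MAX CUT, which is NP-hard [8]. Let the graph have vertices $1,\dots,\nu$, and apply Proposition 3.

Every node outside the tests will move along $v$, so that $x_k=t_kv$ with $t_k\in\mathbb Z$. We call $t_k$ its *counter*. We can:

- restrict $t_k-t_{\alpha(k)}$ to any interval with integral or infinite ends, by bounding a coordinate of $y_k$ where $v$ is nonzero;
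- add any rational multiple of $t_k$ to the objective, since $p_k>0$;
- require that $M_i$ divide $t_k$, by attaching $E_i$.

All other costs are zero.

*Encoding the cut.* Let $\beta_i(t)=1$ if $(t\bmod M_i)<M_{i-1}$, and $\beta_i(t)=0$ otherwise. Write $0\le t<M_\nu$ in mixed radix as $t=\sum_ie_iM_{i-1}$, with $0\le e_i<M_i/M_{i-1}$. Then $\beta_i(t)=1$ exactly when $e_i=0$. Every radix is at least $2$, so $(\beta_1(t),\dots,\beta_\nu(t))$ takes every value in $\{0,1\}^\nu$.

*Periodic costs.* Put $\theta_i=M_{i-1}/M_i$ and $K_i=(1-\theta_i)M_{i-1}=\theta_i(M_i-M_{i-1})$. With $\bar t=t\bmod M_i$, define

$$\psi_i(t)=\min\{(1-\theta_i)\bar t,\ \theta_i(M_i-\bar t)\}.$$

This function rises from $0$ at $\bar t=0$ to $K_i$ at $\bar t=M_{i-1}$, and then falls back to $0$. Therefore

$$\psi_i(t+1)-\psi_i(t)=\beta_i(t)-\theta_i.\tag{6}$$

The value $\psi_i(t)$ is the least cost of moving from $t$ to $M_i\mathbb Z$ when a unit step down costs $1-\theta_i$ and a unit step up costs $\theta_i$. Likewise, $K_i-\psi_i(t)$ is the least cost of moving from $t$ to $M_{i-1}+M_i\mathbb Z$ when these two unit costs are exchanged.

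Each of these functions is the optimal cost of a branch below a node with counter $t$. The first node of the branch raises the counter by any nonnegative amount, and the second lowers it by any nonnegative amount, at the stated unit costs. For $K_i-\psi_i$, a third node subtracts $M_{i-1}$. The last node carries $E_i$. Thus we can charge $\psi_i(t)$ or $-\psi_i(t)$ at any counter, up to a known additive constant.

*Edges.* For an ordered pair $(i,j)$ of adjacent vertices, let

$$\Psi_{ij}(t)=\psi_i(t)-\psi_j(t)+(\theta_i-\theta_j)t.$$

By (6), $\Psi_{ij}(t+1)-\Psi_{ij}(t)=\beta_i(t)-\beta_j(t)$.

Give the root a counter $t$ with $0\le t<M_\nu$. For each such ordered pair, charge $-\Psi_{ij}(t)$ at the root, create a child with counter $t'\in\{t,t+1\}$, and charge $\Psi_{ij}(t')$ there. For fixed $t$, the optimal contribution of this pair is, up to a known constant,

$$\min\{0,\ \beta_i(t)-\beta_j(t)\}.$$

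The two orientations of an edge together contribute $-1$ if $\beta_i(t)\ne\beta_j(t)$, and $0$ otherwise. The optimal value is therefore a known constant minus the size of a maximum cut.

Finally, extend all leaves to a common level by nodes that stay, and make the children of each node equally likely. The instance has polynomial size. ∎

**Remark 1.** Theorem 2 also holds with finite bounds and nonnegative $y_k$ and $z_k$. The instance has an optimal solution of polynomial encoding length, so infinite bounds can be replaced by large finite ones. A translation of the variables then changes only the bounds and an additive constant. Unbounded depth and binary encoding are both needed. With fixed $H$ the problem is polynomial [14], and with polynomially bounded variables dynamic programming solves it for all stage matrices.

We now determine when the linear relaxation alone suffices. A scenario tree that is a path represents a deterministic problem.

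**Theorem 3.** *The following are equivalent.*

*(i) $\Lambda(\mathcal T)$ is TU for every scenario tree $\mathcal T$.*

*(ii) $\Lambda(\mathcal T)$ is TU for every path $\mathcal T$, and every row of $G$ has at most two nonzero entries.*

*(iii) $C$ and $D$ are TU, all entries of $\Gamma Y$ lie in $\{0,\pm1\}$, and the columns of $G$ can be multiplied by $\pm1$ so that every row has at most one $+1$ and at most one $-1$.*

*Proof.* (i) ⇒ (ii). Suppose that some row of $G$ has three nonzero entries. Fix $y_1=v$ and attach the test $E_1$ of Proposition 3. The resulting subsystem has a real solution but no integral one. This contradicts Lemma 1.

(ii) ⇒ (iii). Both $C$ and $D$ are submatrices of $\Lambda$ for a single node, so they are TU.

Let $\lambda$ be a cut with support $J$, and let $v$ be a move with $\lambda^\top Av\ne0$. Since $\lambda$ is primitive, there is an integral $h$ with $\lambda^\top h=1$. Let a single node move along $v$, and impose $A_Jx_1+C_Jz_1=h$. This is solvable exactly when $x_1=v/(\lambda^\top Av)$. Lemma 1 and the primitivity of $v$ give $\lambda^\top Av=\pm1$.

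Choose signs for the columns of $G$ so that each edge of a spanning forest of its graph has one $+1$ and one $-1$. If another edge has two equal entries, its fundamental cycle gives an $m\times m$ submatrix $G'$ with determinant $\pm2$. Choose an integral $b$ such that $(G')^{-1}b$ is not integral.

Take a path with $2m$ nodes. The first $m$ nodes move along the columns of the cycle, with step lengths $\tau_1,\dots,\tau_m$. Node $m+i$ stays and imposes $A_Jx+C_Jz=h^i$. Here $J$ is the support of the $i$th cut $\lambda^i$ of the cycle, and $h^i$ is integral with $(\lambda^i)^\top h^i=b_i$. This subsystem is solvable exactly when $G'\tau=b$. It has a real solution and no integral one, which contradicts Lemma 1.

(iii) ⇒ (i). Consider a subsystem (2) with integral right-hand side and a real solution. Since $D$ is TU, each system $D_{I_k}y_k=d_k$ has an integral solution. After translating by these solutions, we may assume that $d_k=0$.

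Parallel nonzero columns of $\Gamma Y$ agree up to sign, so the vectors $v_{kj}$ are integral. By Lemma 2, system (3) has a real solution. With the columns of $G$ signed as in (iii), each equation of (3) has at most one $+1$ and at most one $-1$. Its matrix is therefore TU, and (3) has an integral solution $w$.

The increments $y(w)$ are integral. By Lemma 2, the remaining equations $C_{J_k}z_k=h_k-A_{J_k}x_k$ have real solutions. They have integral solutions because $C$ is TU. Lemma 1 now gives (i). ∎

**Corollary 1.** *Suppose that $\Lambda(\mathcal T)$ is TU for every path $\mathcal T$. If every row of $G$ has at most two nonzero entries, then $\Lambda(\mathcal T)$ is TU for every scenario tree, and $\mathrm{MSP}(A,C,D)$ is solved by its linear relaxation. Otherwise $\mathrm{MSP}(A,C,D)$ is NP-hard.*

## 4. Applications of the Dichotomy

### 4.1. Multi-Item and Multi-Location Lot-Sizing without Setup Costs

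Let $B$ be a fixed integer matrix whose columns describe activities such as ordering, shipping, assembly or disposal. The stock vector evolves as

$$\iota_k=\iota_{\alpha(k)}+By_k-\delta_k.$$

Costs are linear. The net demands $\delta_k$ and the lower and upper bounds on $\iota_k$ and $y_k$ are arbitrary integers. This extends the single-item models of El Agizy [6] and Huang [10].

The stock equals $Bx_k$ plus a known vector, so this is problem (1) with $A=B$, $D=I_n$ and no local variables. After parallel activities are merged, the problem is polynomial if each item takes part in at most two activities and the scaling condition of Definition 3 holds. Otherwise it is NP-hard.

In particular, tree-shaped assembly systems are polynomial for every fixed integer bill of materials. The three matrices

$$\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad\begin{bmatrix}1&-1\\1&-2\end{bmatrix}$$

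give, respectively, a TU problem, a polynomial problem that is not TU, and an NP-hard problem.

**Corollary 2.** *Let $B$ be the node-arc incidence matrix of a fixed digraph on a set of locations and one outside node, with the row of the outside node deleted. If every location is adjacent to at most two other nodes, the extensive form is TU on every scenario tree. Otherwise the problem is NP-hard.*

*Proof.* Two columns of $B$ are parallel exactly when their arcs join the same pair of nodes. So the row of a location in $G$ has one nonzero entry for each neighbor. If some location has three neighbors, Theorem 2 applies.

Otherwise the underlying simple graph is a union of paths and cycles that meet only at the outside node. Orienting each of them consistently verifies condition (iii) of Theorem 3. ∎

Thus serial systems, and two locations with transshipment, are linear programs. A warehouse that orders from outside and supplies two retailers is NP-hard, although every scenario on its own is a minimum cost flow problem.

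### 4.2. Outside Sourcing with Several Entry Nodes

The outside sourcing model of Sun et al. [19] allows one node of a network to receive goods from a supplier. Fix a connected network with incidence matrix $Q$, and allow $s$ distinct entry nodes. Let $x_k\in\mathbb Z^s$ be the order levels, $f_k$ the arc flows and $e_k$ the emergency purchases. The columns of $P$ are the unit vectors of the entry nodes.

We allow two-sided bounds on $x_k-x_{\alpha(k)}$, $x_k$, $f_k$, $e_k$ and the balances $Px_k+Qf_k+e_k$. Pricing increases and decreases of the orders separately only adds parallel columns, so it does not change $G$.

**Corollary 3.** *This model is TU on every scenario tree if $s\le2$, and is NP-hard if $s\ge3$.*

*Proof.* Here $D=I_s$, and $C$ is TU. The bounds on $x_k$ give the unit rows of $\Gamma$, so no two columns of $\Gamma$ are parallel.

Every other cut is determined by its multipliers $\pi\ne0$ on the balance rows. Its remaining multipliers are $-Q^\top\pi$ and $-\pi$. Assume that $\pi$ has a positive entry, and replace $\pi$ by the indicator of the set where it is largest. This does not enlarge the support of the cut, so by minimality $\pi$ is that indicator. Hence every row of $\Gamma$ is a $0/1$ vector up to sign.

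For $s\le2$, negating the second column, if there is one, verifies condition (iii) of Theorem 3. For $s\ge3$, connectivity shows that $\pi=\mathbf1$ defines a cut. Its row has $s$ nonzero entries, and Theorem 2 applies. ∎

### 4.3. Integer Programs on Trees

McFarland [16, Section 7.2] conjectures that integer programs with two variables per row are tractable when their graph is a tree and their entries are bounded. The next result rules out a polynomial algorithm for this class unless P = NP.

**Corollary 4.** *Minimizing a linear function over the integer solutions of a system of inequalities is NP-hard even if every row has exactly two nonzero entries, all in $\{\pm1,\pm2\}$, and the rows correspond one-to-one to the edges of a tree on the variables. Costs and right-hand sides are written in binary.*

*Proof.* Apply the reduction of Theorem 2 directly to scalar counters, with $M_i=2^i$. Test divisibility by $2^i$ with a path of $i$ equations of the form $t-2t'=0$. The bounds on the root can be dropped by periodicity.

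Now $\theta_i=1/2$ for all $i$, so the objective is a nonnegative combination of the slacks of the one-sided constraints. The other constraints are equations and conditions $t'\in\{t,t+1\}$.

Replace each equation by one inequality, and penalize its slack. Replace each condition $t'\in\{t,t+1\}$ by a new integer variable $o$ with $o\ge2t+1$ and $o\ge2t'$, and penalize

$$(o-2t-1)+(o-2t')-1.$$

This integer is at least $|2(t'-t)-1|-1\ge0$, and it can be made zero exactly when $t'\in\{t,t+1\}$.

Choose the penalty weight larger than the cost of one feasible solution of the original instance. Every optimal solution then has zero penalty. The resulting system has the required form. ∎
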